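# ON THE TOTAL VARIATION CONSTRAINT IN THE OPTIMAL CONTROL OF COEFFICIENTS. APPLICATION TO THE HEAD SLIDER OF MAXIMAL LOAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciuperca, El Alaoui Talibi and Jai obtained an optimal control for a class of nonlinear elliptic equations under a bound on the total variation, and asked whether this bound can be removed. In dimension one it can, for every weakly lower semicontinuous cost depending only on the state. In dimension two it cannot, even for the load of the head slider. For every smooth bounded domain, nonzero bearing number and constant ambient pressure, if the two bounds on the film thickness are distinct and sufficiently close, then no measurable profile maximizes the load, and the total variation constraint is saturated whatever its level.

## 1. Introduction

The head of a hard disk drive flies on a thin film of air, and the designer acts on the load carried by this film through the shape of the slider. The normalized pressure $y$ and film thickness $u$ are related by the compressible Reynolds equation

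$$
\begin{cases}\nabla\cdot[(u^3y+6Ku^2)\nabla y]=\Lambda\cdot\nabla(uy)& x\in\Omega\\ y=p_a& x\in\partial\Omega.\end{cases}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$, $n=1$ or $2$, is a bounded domain with smooth boundary, $K>0$ is the Knudsen number and $\Lambda\neq0$ is the bearing number. In this paper the ambient pressure $p_a$ is a positive constant. One wishes to maximize the load

$$W(u)=\int_\Omega (y(u)-p_a)\,\mathrm dx .$$

Given $0<\alpha<\beta$ and $c>0$, we compare the two control sets

$$U=\{u\in L^\infty(\Omega):\ \alpha\le u\le\beta\},\qquad U_c=\{u\in U:\ TV(u)\le c\},$$

where $TV$ is the total variation.

The search for the best profile goes back to Rayleigh [15], for an incompressible fluid in dimension one. Maday [10] considered the one-dimensional gas bearing. Two-dimensional profiles were studied through necessary conditions and computations by Boldyrev and Troitskii [2] and by Rohde and McAllister [16]. Ciuperca, El Alaoui Talibi and Jai [5] proved that $W$ has a maximizer in $U_c$. Their main result, Theorem 4.4 of [5], gives more generally a minimizer in $U_c$ of a cost $F(u,y(u))$ subject to

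$$
\begin{cases}\nabla\cdot\{[a(x,u)y+b(x,u)]\nabla y\}=\nabla\cdot d(x,u,y)& x\in\Omega\\ y=g\ \text{ on }\partial\Omega,\qquad y\ge0\ \text{ in }\Omega.\end{cases}\tag{P}
$$

Its proof depends on the compactness of $U_c$ in $L^1(\Omega)$, and existence in $U$ is left as an open problem at the end of [5].

It is known since Murat [13] that problems of control in the coefficients may have no solution. The existence theorem of Li and Lou [8] requires stability of the admissible coefficients under homogenization. For self-adjoint two-phase problems, nonexistence results are due to Murat and Tartar [14], when the interface is smooth, and to Casado-Díaz [4], who uses the regularity given by a convex relaxed problem. Buttazzo, Casado-Díaz and Maestre [3] give a non-self-adjoint example, in a ball and for a cost close to the compliance. For a small contrast, Allaire and Gutiérrez [1] relax a second order expansion of the cost. These results do not decide the question for the load. The problem is not self-adjoint, the control takes a continuum of values and enters both the diffusion and the transport, and we know of no convex reformulation.

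We show that the answer depends on the dimension.

- If $n=1$, the total variation bound can be removed from (P), for all $\alpha<\beta$ and every weakly lower semicontinuous cost depending only on the state (Th. 3.1). For the slider, every optimal profile is monotone, so the bound has no effect once $c\ge\beta-\alpha$ (Th. 5.1).
- If $n=2$, then for every $\Omega,K,\Lambda,p_a,\alpha$ as above there is $\beta_0>\alpha$ with the following property. For $\alpha<\beta<\beta_0$, the load has no maximizer in $U$, not even a local one in $L^1$, and for every $c$ each maximizer in $U_c$ satisfies $TV(u)=c$ (Th. 5.2).

The first statement is a short application of Filippov's method [7]. The second is the main result. It assumes no regularity of the control and no symmetry of the domain. We do not treat $\beta\geq\beta_0$ in dimension two.

Section 2 contains estimates for the state and the adjoint state. In Section 3 we prove existence in dimension one and derive two optimality conditions in dimension two. In Section 4 we show that these conditions force a local $H^1$ regularity. In Section 5 we apply the results to the slider. The plan of deducing nonexistence from regularity is borrowed from [4], but the regularity has to be obtained in a different way.

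## 2. Study of the state equation

### 2.1. The general problem

We denote by (H) the hypotheses of [5]:

- the matrices $a,b$ are measurable in $x$, continuous in $u\in[\alpha,\beta]$, bounded and uniformly elliptic;
- $d$ is measurable in $x$, continuous in $(u,y)$, uniformly Lipschitz in $y\geq0$, and $d(x,u,0)=0$;
- $g\in H^1(\Omega)\cap L^\infty(\Omega)$ and $g\ge0$.

**Theorem 2.1** ([5], Lem. 2.2, Cor. 2.3, Ths. 2.6 and 2.7). *Under (H), for each $u\in U$, problem (P) has a unique weak solution $y(u)\ge0$ in $H^1(\Omega)\cap L^\infty(\Omega)$. It is bounded in this space independently of $u$.*

Equation (1.1) is of this form. Dividing $y,K,\Lambda$ by $p_a$ and changing the axes, we assume that $p_a=1$ and that $\Lambda$ points in the positive $x_1$ direction. We set

$$A(u,y)=u^3y+6Ku^2 .$$

### 2.2. The two-dimensional Reynolds equation with close bounds

Here and in Sections 3.2, 4 and 5.2 we take $n=2$ and put $\varepsilon=\beta-\alpha$. The constants $C$, and the meaning of "$\varepsilon$ small", depend on $\Omega,K,\Lambda,\alpha$ but not on $\beta$ or $u$. We identify $\mathbb R^2$ with $\mathbb C$ and keep the dot for the scalar product. Thus $\Lambda>0$, and $\nabla\cdot(i\nabla w)=0$ for every real function $w$.

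For $u\in U$ and $y=y(u)$, the adjoint state $z$ is defined by

$$-\nabla\cdot(A(u,y)\nabla z)+(u^3\nabla y-u\Lambda)\cdot\nabla z=1,\qquad z|_{\partial\Omega}=0.\tag{2.1}$$

For $u\equiv\alpha$ we have $y\equiv 1$. With $A_0=A(\alpha,1)$, the adjoint state is then the solution of

$$-A_0\Delta z_0-\alpha\Lambda\,\partial_1z_0=1,\qquad z_0|_{\partial\Omega}=0.\tag{2.2}$$

**Lemma 2.2.** *Let $\varepsilon$ be small and $u,\tilde u\in U$. The linearization of (1.1) at $y=y(u)$ is an isomorphism from $W_0^{1,8}$ onto $W^{-1,8}$. Problem (2.1) has a unique solution in $W_0^{1,8}$, and*

$$\|y-1\|_{W^{1,8}}+\|z-z_0\|_{W^{1,8}}\le C\varepsilon.\tag{2.3}$$

*Moreover, if $w=y(\tilde u)-y$ and $P=(\tilde u-u)y\Lambda-(A(\tilde u,y)-A(u,y))\nabla y$, then*

$$\|w\|_{W^{1,s}}\le C\|P\|_{L^s},\qquad s\in\{4/3,2,8\}.\tag{2.4}$$

*Proof.* The operator $L_0w=-\nabla\cdot(A_0\nabla w-\alpha\Lambda w)$ is an injective compact perturbation of $-A_0\Delta$. It is therefore an isomorphism from $W_0^{1,s}$ onto $W^{-1,s}$ for $1<s<\infty$. The implicit function theorem, applied in $L^\infty\times W^{1,8}$ at $(u,y)=(\alpha,1)$, and the uniqueness in Theorem 2.1 give the estimate for $y$.

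For $1<s\le8$ we have $\|wB\|_{L^s}\le C\|B\|_{L^8}\|w\|_{W^{1,s}}$. Hence, for each such $s$, the linearized operator is within $C\varepsilon$ of $L_0$. Taking $s=8$, and then $s=8/7$ and transposing, we obtain the other assertions up to (2.3). Finally,

$$\nabla\cdot\big[A(\tilde u,y(\tilde u))\nabla w+w(\tilde u^3\nabla y-\tilde u\Lambda)\big]=\nabla\cdot P.\tag{2.5}$$

The operator acting on $w$ is within $C\varepsilon$ of $-L_0$, which gives (2.4). □

The next lemma selects the point near which we shall work.

**Lemma 2.3.** *After changing $x_2$ into $-x_2$ if necessary, there exists $x^*\in\Omega$ such that*

$$\partial_1z_0(x^*)=0,\qquad\partial_2z_0(x^*)>0,\qquad(\partial_1+\partial_2)\partial_1z_0(x^*)\ne0.\tag{2.6}$$

*Proof.* The function $z_0$ is positive and analytic in $\Omega$. Its derivative $w=\partial_1z_0$ is not identically zero and solves $A_0\Delta w+\alpha\Lambda\partial_1w=0$. If the lemma is false, then

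$$\nabla w\cdot(1,\operatorname{sgn}\partial_2z_0)=0\quad\text{wherever } w=0\text{ and }\partial_2z_0\neq0.\tag{2.7}$$

Among the maximum points of $z_0$, choose $x^0$ with the largest second coordinate. The first nonzero Taylor term of $w$ at $x^0$ is a harmonic polynomial of degree $N\ge1$. Apply the implicit function theorem to $t^{-N}w(x^0+te^{i\theta})$. It shows that, near $x^0$, the set $\{w=0\}$ consists of $N$ regular analytic arcs through $x^0$ with distinct tangents, and that $\nabla w\neq0$ on them except possibly at $x^0$.

Let $\xi(t)$ be one of these arcs, with $\xi(0)=x^0$. Suppose that $\partial_2z_0$ does not vanish identically on it. Then $\partial_2z_0(\xi(t))\ne0$ for small $t\neq0$, and by (2.7) the vector $\xi'(t)$ is parallel to $(1,\operatorname{sgn}\partial_2z_0)$. Since $\xi'$ is continuous and nonzero, this sign is the same on both sides of $t=0$. Hence $z_0\circ\xi$ is strictly monotone, which is impossible at a maximum.

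Thus every arc consists of critical points, hence of maximum points, and its tangent lies in the kernel of $D^2z_0(x^0)$. This matrix is nonzero by (2.2), so $N=1$. By the choice of $x^0$ the tangent is horizontal. This means that $\nabla w(x^0)=0$, so $N\ge2$, a contradiction. □

## 3. Study of the optimal control problem

### 3.1. Existence in dimension one

**Theorem 3.1.** *Let $\Omega=(0,1)$ and assume (H). The set $\{y(u):u\in U\}$ is weakly sequentially compact in $H^1(\Omega)$. Consequently, for every weakly sequentially lower semicontinuous $F:H^1(\Omega)\to\mathbb R$, the cost $F(y(u))$ has a minimizer in $U$.*

*Proof.* The equation means that, for some constant $Q$,

$$y'=\varphi(x,u,y,Q):=\frac{d(x,u,y)-Q}{a(x,u)y+b(x,u)}.$$

By Theorem 2.1, $Q$ is bounded independently of $u$. Given $u_k\in U$, we may therefore assume that $Q_k\to Q$ and that $y_k=y(u_k)\to y$ weakly in $H^1$ and uniformly.

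Let $\varphi^-(x)$ and $\varphi^+(x)$ be the minimum and the maximum of $\varphi(x,v,y(x),Q)$ for $v\in[\alpha,\beta]$. The function $\varphi$ is Lipschitz in $(y,Q)$ on bounded sets, uniformly in $(x,v)$. Hence $\varphi^--o(1)\le y_k'\le\varphi^++o(1)$ uniformly, and $\varphi^-\le y'\le\varphi^+$ a.e.

By continuity in $v$, for almost every $x$ there is $v\in[\alpha,\beta]$ with $y'(x)=\varphi(x,v,y(x),Q)$. Filippov's lemma [7] allows us to choose $v=u(x)$ measurably. Then $y=y(u)$ by uniqueness. □

### 3.2. Optimality conditions in dimension two

We return to (1.1), with $\varepsilon$ small.

**Definition 3.2.** A control $u\in U$ is *stationary* if $W(u_t)\le W(u)$, for all sufficiently small $t>0$, along each of the following families:

1. $u_t=v$ in $x_0+t\omega$ and $u_t=u$ elsewhere, where $x_0\in\Omega$, $v\in[\alpha,\beta]$ and $\omega$ is an ellipse centred at $0$;
2. $u_t=u\circ(I+tX)^{-1}$, where $X\in C_c^\infty(\Omega;\mathbb R^2)$.

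**Lemma 3.3.** *An $L^1$-local maximizer of $W$ in $U$ is stationary. So is a maximizer in $U_c$ with $TV(u)<c$.*

*Proof.* In both families $u_t\in U$ and $u_t\to u$ in $L^1$. If $TV(u)<\infty$, then also $TV(u_t)\le TV(u)+O(t)$. This is immediate for smooth $u$ and follows in general by approximation, whichever norm on $\mathbb R^2$ is used to define $TV$. □

The first family gives a Weierstrass condition. Such conditions go back to Lurie (see [9]) and Raitums. We adapt the proof given for linear equations by Wachsmuth [17].

**Proposition 3.4.** *Let $u$ be stationary. Put $A_v=A(v,y)$ and $P_v=(v-u)y\Lambda-(A_v-A_u)\nabla y$. Almost everywhere in $\Omega$, for all $v\in[\alpha,\beta]$,*

$$(A_v+A_u)\,P_v\cdot\nabla z+|A_v-A_u|\,|P_v|\,|\nabla z|\le0.\tag{3.1}$$

*Proof.* Let $x_0$ be an $L^8$-Lebesgue point of $u,\nabla y,\nabla z$. Use Lemma 2.2 with $\tilde u=u_t$ from the first family. By (2.4) and the Sobolev inequalities,

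$$\|\nabla w\|_{L^2}=O(t),\qquad\|w\|_{L^4}=O(t^{3/2}),\qquad\|w\|_{L^\infty}=O(t^{1/4}).$$

Testing (2.1) with $w$ and (2.5) with $z$, we find

$$
\begin{aligned}W(u_t)-W(u)={}&\int_{x_0+t\omega}\big[P_v-(A_v-A_u)\nabla w\big]\cdot\nabla z\\&-\int_\Omega w\big[u_t^3\nabla w+(u_t^3-u^3)\nabla y-(u_t-u)\Lambda\big]\cdot\nabla z .\end{aligned}
$$

The last integral is $o(t^2)$.

The fields $(\nabla w)(x_0+t\,\cdot)$, extended by zero, are bounded in $L^2(\mathbb R^2)$. By (2.5), they converge weakly to the unique gradient field $\xi\in L^2(\mathbb R^2)$ such that

$$\nabla\cdot\big[(A_u+(A_v-A_u)1_\omega)\xi-P_v1_\omega\big]=0,$$

with coefficients frozen at $x_0$. Let the axes of $\omega$ have unit directions $\nu,i\nu$ and lengths $1-s,s$. The classical solution for an elliptic inclusion (see [12]) is constant in $\omega$, where

$$\xi\cdot\nu=\frac{s\,P_v\cdot\nu}{(1-s)A_u+sA_v},\qquad\xi\cdot i\nu=\frac{(1-s)\,P_v\cdot i\nu}{sA_u+(1-s)A_v}.$$

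Stationarity gives $[P_v-(A_v-A_u)\xi]\cdot\nabla z\le0$ at $x_0$. Letting $s\to1$, we get

$$A_vP_v\cdot\nabla z\le(A_v-A_u)(P_v\cdot\nu)(\nabla z\cdot\nu).$$

As $\nu$ varies, $(P_v\cdot\nu)(\nabla z\cdot\nu)$ takes both values $\frac12(P_v\cdot\nabla z\pm|P_v||\nabla z|)$. This proves (3.1). □

**Corollary 3.5.** *If $u$ is stationary, then $u\in\{\alpha,\beta\}$ at almost every point where $\nabla z\ne0$ and $\partial_uA\,|\nabla y|<y\Lambda/3$.*

*Proof.* Suppose that $\alpha<u<\beta$ and $\nabla z\neq0$. Put $\pi(v)=P_v/(A_v-A_u)$, which is smooth in $v$. By (3.1),

$$\operatorname{sgn}(v-u)\,\pi(v)\cdot\nabla z\le-\frac{|A_v-A_u|}{A_v+A_u}|\pi(v)||\nabla z|.$$

Add these inequalities for $v=u\pm t$, divide by $2t$ and let $t\to0$. With primes denoting derivatives in the thickness, we obtain $A'|\pi(u)|\le2A|\pi'(u)|$. Here $\pi(u)=y\Lambda/A'-\nabla y$ and $\pi'(u)=-y\Lambda A''/(2A'^2)$. A direct calculation gives $AA''\le\frac23A'^2$. Hence $|y\Lambda-A'\nabla y|\le\frac23y\Lambda$, and $A'|\nabla y|\ge y\Lambda/3$. □

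To state the second condition we introduce the following functions of $y$:

$$m_1=\frac{A_\beta-A_\alpha}{\varepsilon},\qquad m_0=\alpha m_1-A_\alpha,\qquad\ell=\frac{y\Lambda}{m_1}.$$

They are smooth in $(y,\beta)$ up to $\beta=\alpha$. Writing $A=A(u,y)$, we also set

$$\varrho=um_1-A-m_0,\qquad E_1=\ell-\nabla y,\qquad E_2=\nabla z,\qquad\phi=AE_1E_2,$$

where the last product is complex. Note that $|\varrho|\le C\varepsilon$, that $\varrho=0$ where $u\in\{\alpha,\beta\}$, and that

$$uy\Lambda=(A+m_0+\varrho)\ell.\tag{3.2}$$

The function $\phi$ plays the role of the Hopf differential of a harmonic map. As in that theory, its equation comes from variations of the independent variable. We write $\bar\partial=\frac12(\partial_1+i\partial_2)$.

**Proposition 3.6.** *If $u$ is stationary, then*

$$\bar\partial\,\overline\phi=r_0+\partial_1r_1+\partial_2r_2,\qquad\|r_0\|_{L^4}\le C,\quad|r_1|+|r_2|\le C|\varrho||\nabla z|.\tag{3.3}$$

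*Proof.* Let $\Phi=I+tX$ and $J=\det D\Phi$. The function $y^t=y(u\circ\Phi^{-1})\circ\Phi$ solves

$$\nabla\cdot\big[A(u,y^t)JD\Phi^{-1}D\Phi^{-T}\nabla y^t-uy^tJD\Phi^{-1}\Lambda\big]=0,$$

and the corresponding load is $\int(y^t-1)J$. By Lemma 2.2, the implicit function theorem and uniqueness, $y^t$ is differentiable in $W^{1,8}$ at $t=0$. The derivative of the load vanishes, since $X$ may be replaced by $-X$. Put $\mathsf B=(\nabla\cdot X)I-DX$. Testing the differentiated equation with $z$ gives

$$\int_\Omega\big[A(\mathsf B-DX^T)\nabla y-uy\,\mathsf B\Lambda\big]\cdot\nabla z=-\int_\Omega X\cdot\nabla y .$$

For every vector $\xi$ we have $(\mathsf B-DX^T)\xi=-2\,\bar\partial X\,\overline\xi$. Substituting $\nabla y=\ell-E_1$ and (3.2), we get

$$2\operatorname{Re}\int_\Omega\bar\partial X\,\overline\phi=\int_\Omega\big[A\,DX^T\ell+\mathsf B(m_0\ell)+\varrho\,\mathsf B\ell\big]\cdot\nabla z-\int_\Omega X\cdot\nabla y .$$

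In the first term on the right we write $DX^T\ell=\nabla(X\cdot\ell)-D\ell^TX$ and test (2.1) with $X\cdot\ell$. In the second, with $p=m_0\ell$, we use that $\mathsf Bp+Dp\,X-X\nabla\cdot p$ is divergence free with compact support. The right-hand side becomes

$$\int_\Omega X\cdot\mathbf r+\int_\Omega\varrho\,\mathsf B\ell\cdot\nabla z,\qquad|\mathbf r|\le C(1+|\nabla y|^2+|\nabla z|^2).$$

Taking $X$ real and then purely imaginary, and using (2.3), we obtain (3.3). □

## 4. A regularity result for the optimality system

In this section $u$ is stationary and $\varepsilon$ is small. We shall prove that certain combinations of $u$, $\nabla y$ and $\nabla z$ belong to $H^1$ near $x^*$. The difficulty is that (2.3) gives no pointwise bound on the gradients, so Corollary 3.5 cannot be applied at once.

### 4.1. New unknowns

Set $S=A_\alpha+A_\beta$, $\kappa=\sqrt{A_\alpha A_\beta}$ and $\gamma=\gamma(u,y)=\kappa/A$. We define $G=(G_1,G_2)$ by

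$$SG_1=(A+i\kappa)E_1+\varrho\ell,\qquad SG_2=(A-i\kappa)E_2 .$$

Adding a rotated gradient to a flux is a classical device for planar composites, due to Dykhne and Milton (see [12]). From (1.1), (2.1) and (3.2),

$$\nabla\cdot(SG_1)=\nabla\cdot((i\kappa-m_0)\ell),\qquad\nabla\cdot(SG_2)=-1+(u^3\nabla y-u\Lambda)\cdot\nabla z-\nabla\kappa\cdot i\nabla z .$$

Therefore $f_j=\nabla\cdot G_j$ is a polynomial of degree at most two in $(\nabla y,\nabla z)$. Its coefficients are smooth in $(u,y,\beta)$ up to $\beta=\alpha$. Put

$$G_1^0=\frac{1+i}{2}\,\frac{\Lambda}{\partial_uA(\alpha,1)},\qquad G_2^0=\frac{1-i}{2}\nabla z_0,\qquad G^*=G^0(x^*).$$

By (2.6), both $G_1^*$ and $G_2^*$ are positive multiples of $1+i$. By (2.3),

$$\|G_j-G_j^0\|_{L^8}+\|f_j-\nabla\cdot G_j^0\|_{L^4}\le C\varepsilon.\tag{4.1}$$

Finally, let $Y_1=-y$, $Y_2=z-\nabla z_0(x^*)\cdot x$ and $i_j=(-1)^ji$. The definitions give

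$$\nabla Y_j=(1+i_j)(G_j-G_j^*)+O\big(\varepsilon(1+|G_j|)\big).\tag{4.2}$$

We call a point *good* if $|G-G^*|\le\sigma_0$ there. The constant $\sigma_0>0$ is chosen so small that, at good points, $|G_j|\ge|G_j^*|/2$, $\theta_j:=\arg G_j\in(\pi/8,3\pi/8)$, and the hypotheses of Corollary 3.5 hold. The last requirement can be met by (4.2). We set

$$\mathfrak b=0\ \text{ at good points},\qquad\mathfrak b=1+|G|^2\ \text{ elsewhere}.$$

**Lemma 4.1.** *At almost every good point, $u\in\{\alpha,\beta\}$ and*

$$E_j=(1+i_j\gamma)G_j,\qquad\phi=SG_1G_2.\tag{4.3}$$

*If $u=\alpha$, then $E_1\cdot E_2<0$ and $\theta_2\ge\theta_1$. If $u=\beta$, then $E_1\cdot E_2>0$ and $\theta_2\le\theta_1$.*

*Proof.* Corollary 3.5 gives $u\in\{\alpha,\beta\}$. Hence $\varrho=0$ and $A^2+\kappa^2=AS$, which imply (4.3). The angle from $E_1$ to $E_2$ is

$$\vartheta=\theta_2-\theta_1+2\arctan\gamma\in(0,\pi).$$

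Let $v$ be the endpoint of $[\alpha,\beta]$ other than $u$, so that $P_v=(A_v-A_u)E_1$. Put $q=(A_\beta-A_\alpha)/S>0$. If $u=\alpha$, then (3.1) reads $\cos\vartheta\le-q$, while $\cos(2\arctan\gamma)=-q$. If $u=\beta$, it reads $\cos\vartheta\ge q$, while $\cos(2\arctan\gamma)=q$. The conclusion follows because the cosine decreases on $(0,\pi)$. □

For a vector $k$, we now write $f'(x)=f(x+k)$ and $\delta f=\delta_kf=f'-f$.

**Lemma 4.2.** *The following holds for almost every $x$ with $x,x+k\in\Omega$. If $x$ and $x+k$ are both good, then*

$$\delta G_j\cdot\nabla\delta Y_j=|\delta G_j|^2+|G_j||G_j'|\,I_j+O(|\delta y||\delta G_j|),\tag{4.4}$$

*where*

$$I_1+I_2\ge0,\qquad|I_j|\le C\varepsilon|\delta G_j|,\qquad I_j\ge-C|\delta\phi|.\tag{4.5}$$

*Otherwise,*

$$\delta G_j\cdot\nabla\delta Y_j\ge|\delta G_j|^2-C\varepsilon(\mathfrak b+\mathfrak b').\tag{4.6}$$

*Proof.* Inequality (4.6) follows from (4.2), because in that case $1+|G|^2+|G'|^2\le C(\mathfrak b+\mathfrak b')$.

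Suppose that both points are good, and let $\Gamma=\gamma(u',y)-\gamma(u,y)=O(\varepsilon)$. By (4.3),

$$\nabla\delta Y_j=(1+i_j\gamma')\delta G_j+\Gamma\,i_jG_j+O(|\delta y|).$$

This gives (4.4) with $I_j=(-1)^j\Gamma\sin\delta\theta_j$, and also the second estimate in (4.5).

If $\Gamma>0$, then $u=\beta$ and $u'=\alpha$, so $\delta\theta_2\ge\delta\theta_1$ by Lemma 4.1. If $\Gamma<0$, the reverse inequality holds. Since $|\delta\theta_j|<\pi/4$, we get $I_1+I_2\ge0$. Finally, $\theta_1+\theta_2=\arg\phi$ and $|\phi|$ is bounded below, so

$$|I_1-I_2|=|\Gamma|\,|\sin\delta\theta_1+\sin\delta\theta_2|\le|\Gamma|\,|\delta(\theta_1+\theta_2)|\le C|\delta\phi|.$$

Together with $I_1+I_2\geq0$, this proves the last estimate in (4.5). □

### 4.2. An energy estimate

We denote by $\langle f\rangle_B$ the mean of $f$ on a ball $B$, and by $tB$ the concentric ball with radius multiplied by $t$. Given $\sigma_1>0$, a point $x$ is called *$h$-flat* if $B(x,2h)\subset\Omega$ and

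$$\langle|G-G^*|^8\rangle_{B(x,2h)}^{1/8}\le\sigma_1 .$$

**Lemma 4.3.** *The constant $\sigma_1$ can be fixed so that the following holds for $\varepsilon,h\le\sigma_1$. If all points of a ball $B$ of radius at most $1$ are $h$-flat, then*

$$\int_{\frac12B}\big(|\delta_kG|^2+\mathfrak b\big)\le Ch^2\qquad\text{for }|k|\le h .$$

*Proof.* Until $\sigma_1\le1$ is fixed, the constants do not depend on it. Let $G^h$ be the convolution of $G$ with a standard mollifier supported in $B(0,h)$. Put

$$D(x)^2=\frac1{\pi h^2}\int_{|k|\le h}|\delta_kG(x)|^2\,\mathrm dk,\qquad M=D+|\delta G|.$$

In $B$, flatness, (4.2) and Morrey's inequality give, for $\sigma_1$ small,

$$|G^h-G^*|\le C\sigma_1\le\sigma_0/2,\qquad|\delta Y_j|\le C\sigma_1h.\tag{4.7}$$

We also have $|G-G^h|+h|\nabla G^h|\le CD$. At a point which is not good, $G$ is at distance at least $|G-G^*|/2$ from $G^h(x)$. Consequently

$$\mathfrak b\le CD^2,\qquad\mathfrak b'\le CM^2.$$

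Let $\mu_j=|G_j^h|^{-2}$. When $x$ and $x+k$ are good, $\mu_j|G_j||G_j'|=1+O(M)$. By Lemma 4.2 we thus have, almost everywhere in $B$,

$$\sum_j\mu_j\,\delta G_j\cdot\nabla\delta Y_j\ge C^{-1}|\delta G|^2-C\varepsilon M^2-ChM.\tag{4.8}$$

Take $\eta\in C_c^\infty(B)$ with $0\le\eta\le1$, $\eta=1$ on $\frac12B$ and $\int|\nabla\eta|^2\le C$. Then

$$\int\eta^2\mu_j\,\delta G_j\cdot\nabla\delta Y_j=-\int\delta Y_j\,\delta G_j\cdot\nabla(\eta^2\mu_j)-\int\eta^2\mu_j\,\delta Y_j\,\delta f_j.\tag{4.9}$$

By (4.7), the first integral on the right is bounded by $C\int(\sigma_1\eta^2M^2+h\eta|\nabla\eta|M)$.

The second requires a cancellation, since $f_j$ jumps with $u$. At good points, (4.3) expresses $f_j$ and $\nabla Y_j$ as smooth functions $\mathcal F_j$ and $\mathcal Y_j$ of $(u,y,G)$. Let brackets denote the value at $u=\beta$ minus the value at $u=\alpha$. For $|G-G^*|\le\sigma_0$, the functions

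$$\varepsilon^{-1}[\mathcal F_j]\qquad\text{and}\qquad\varepsilon^{-1}[\mathcal Y_j]=\varepsilon^{-1}[\gamma]\,i_jG_j$$

are bounded in $C^1$ with respect to $(y,G)$, and the second stays away from zero. Define

$$p_j=\frac{[\mathcal F_j]\,[\mathcal Y_j]}{|[\mathcal Y_j]|^2}(y,G^h).$$

Then $|p_j|\le C$ and $|\nabla p_j|\le C(|\nabla y|+D/h)$. We claim that

$$\delta f_j=p_j\cdot\nabla\delta Y_j+O(h+M+M^2).\tag{4.10}$$

If both points are good, replace $(y,G)$ and $(y',G')$ by $(y,G^h)$, with an error $O(h+M)$. The increments $\delta f_j$ and $\nabla\delta Y_j$ then become $\lambda[\mathcal F_j]$ and $\lambda[\mathcal Y_j]$, with the same $\lambda\in\{-1,0,1\}$, and (4.10) follows. In the other case, both increments are $O(\mathfrak b+\mathfrak b')=O(M^2)$.

The main term in (4.10) can be integrated by parts:

$$\Big|\int\eta^2\mu_j\,\delta Y_j\,p_j\cdot\nabla\delta Y_j\Big|=\frac12\Big|\int(\delta Y_j)^2\,\nabla\cdot(\eta^2\mu_jp_j)\Big|\le Ch^2+Ch\int\eta^2D .$$

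Combining this with (4.7)–(4.10) and Young's inequality, we find

$$\int\eta^2|\delta_kG|^2\le C\sigma_1\int\eta^2\big(D^2+|\delta_kG|^2\big)+C\sigma_1^{-1}h^2.\tag{4.11}$$

Average over $|k|\le h$ and fix $\sigma_1$ so that $C\sigma_1\le1/4$. We obtain $\int\eta^2D^2\le Ch^2$. The lemma now follows from (4.11) and $\mathfrak b\le CD^2$. □

### 4.3. Flatness at all scales

Fix a ball $B^*\Subset\Omega$ centred at $x^*$. Let $V_j$ be the sum of $G_j^0$ and the gradient of the Newtonian potential of $(f_j-\nabla\cdot G_j^0)1_{B^*}$. Then $G_j-V_j$ is divergence free in $B^*$. By (4.1), we can write

$$G_j=V_j+i\nabla\psi_j,\qquad\|V_j-G_j^0\|_{W^{1,4}(B^*)}+\|\nabla\psi_j\|_{L^8(B^*)}\le C\varepsilon.\tag{4.12}$$

In particular $V$ is bounded in $C^{1/2}(B^*)$. For $B(x,h)\Subset B^*$ we set

$$\Theta(x,h)=\frac1h\max_{j}\max_{|k|=h}|\delta_k\psi_j(x)|.$$

This function is continuous, and Morrey's inequality gives

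$$\Theta(x,h)\le C\varepsilon h^{-1/4}.\tag{4.13}$$

**Lemma 4.4.** *There exist $\sigma_2,r\in(0,1)$, with $B(x^*,3r)\Subset B^*$, such that the following holds for small $\varepsilon$. If $B(x,4h)\subset B(x^*,3r)$ and $\Theta(\cdot,2h)\le\sigma_2$ on $\overline B(x,2h)$, then $x$ is $h$-flat.*

*Proof.* Every point of $B(x,4h)$ is reached from $x$ by two steps of length $2h$. The oscillation of $\psi_j$ on this ball is therefore at most $8\sigma_2h$. Moreover, $|V-G^*|\le C(\varepsilon+r)$ there.

Inserting (4.2) and (4.12) into $\nabla\cdot(i\nabla Y_j)=0$, we get

$$\Delta\psi_j=\nabla\cdot(\mathsf M\nabla\psi_j+\mathsf F),\qquad|\mathsf M|\le C\varepsilon,\quad|\mathsf F|\le C(\varepsilon+r).$$

When $\|\mathsf M\|_\infty$ is below an absolute constant, the interior estimate of Meyers [11] for such an equation states that

$$\langle|\nabla\psi_j|^8\rangle^{1/8}_{B(x,2h)}\le C\big(h^{-1}\operatorname{osc}_{B(x,4h)}\psi_j+\|\mathsf F\|_\infty\big).$$

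Hence $\langle|G-G^*|^8\rangle_{B(x,2h)}^{1/8}\le C(\sigma_2+\varepsilon+r)$. This is at most $\sigma_1$ when the three parameters are small. □

The next lemma is an approximate maximum principle. It is essential that the supremum appears with coefficient one.

**Lemma 4.5.** *Let $h$ be small, let $B=B(x,\sqrt h)$ and suppose that $2B\subset B(x^*,3r)$. Assume that all points of $B$ are $h$-flat and that*

$$\varepsilon\int_B\mathfrak b\le\tau^2h^2\qquad\text{for some }\tau\in[\sqrt h,1].$$

*Then*

$$\Theta(x,h)\le\sup_B\Theta(\cdot,2h)+C\tau^{1/18}.$$

*Proof.* Let $L$ be the supremum on the right. Put $T=\tau^{-1/9}$ and $B_1=B(x,Th)$. For small $h$ we have $3B_1\subset\frac12B$. By flatness and a covering argument,

$$\langle|G|^8\rangle_{B(x,R)}\le C\qquad\text{for }h\le R\le\sqrt h.\tag{4.14}$$

Fix $j$ and $k$ with $|k|=h$.

*Step 1: increments of $\phi$.* In (3.3) we have $|r_1|+|r_2|\le C\varepsilon\sqrt{\mathfrak b}$, because $\varrho$ vanishes at good points. Let $\mathcal C$ be the Cauchy transform. In $B$ we write $\overline\phi=\phi_0+\phi_1+\phi_2$, where

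$$\phi_0=\mathcal C(r_01_B),\qquad\phi_1=\partial_1\mathcal C(r_11_B)+\partial_2\mathcal C(r_21_B),$$

and $\phi_2$ is holomorphic. Then $\phi_0$ is bounded in $C^{1/2}$ and $\|\phi_1\|_{L^2}\le C\tau h$. By (4.14), $\langle|\phi_2|^2\rangle_B\le C$, so $|\nabla\phi_2|\le Ch^{-1/2}$ on $\frac12B$. Therefore

$$\int_{B_1}|\delta\phi|\le CT^2h^2\sqrt h+CTh^2\tau\le CT^2h^2\tau.\tag{4.15}$$

*Step 2: choice of a circle.* For either sign, put

$$v=\pm\frac{\delta_k\psi_j}{h},\qquad\tilde v=\pm\frac{\delta_{2k}\psi_j}{2h}.$$

Then $\tilde v\le L$ in $B$, and $\tilde v-v=\pm\delta_k\delta_k\psi_j/(2h)$. Lemma 4.3 and (4.12) give $\|\delta_k\nabla\psi_j\|_{L^2(2B_1)}\le Ch$. It follows that

$$\int_{B_1}\big(h^{-2}|v-\tilde v|^2+|\nabla(v-\tilde v)|^2\big)\le C .$$

Hence there is $R\in(Th/2,Th)$ for which the integral of the same expression on $\partial B(x,R)$ is at most $C/(Th)$. This circle has length at least $h$, so the one-dimensional Sobolev inequality gives $|v-\tilde v|\le C_1T^{-1/2}$ on it. Thus

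$$w=(v-L-C_1T^{-1/2})^+\in W_0^{1,8}(B(x,R)).$$

*Step 3: estimate of $w$.* We have $\int_{B(x,R)}i\nabla w\cdot\nabla\delta Y_j=0$. On $\{w>0\}$, $h\,i\nabla w=\pm(\delta G_j-\delta V_j)$. Hence

$$\int_{\{w>0\}}\delta G_j\cdot\nabla\delta Y_j=\int_{\{w>0\}}\delta V_j\cdot\nabla\delta Y_j .$$

We bound the left-hand side from below by Lemma 4.2, this time using the last inequality in (4.5). Since $|\delta V|\le C\sqrt h$ and $|\delta y|\le Ch$, we obtain from (4.14) and (4.15)

$$h^2\int|\nabla w|^2\le C\int_{B_1}\Big(\sqrt h\,(1+|G|+|G'|)+|\delta\phi|+\varepsilon(\mathfrak b+\mathfrak b')\Big)\le CT^2h^2\tau .$$

On $B(x,R)$ we therefore have $\langle|h\nabla w|^2\rangle\le C\tau$, while $\langle|h\nabla w|^8\rangle\le C$ by (4.14). Interpolation gives $\langle|h\nabla w|^4\rangle^{1/4}\le C\tau^{1/6}$, and Morrey's inequality gives $w\le CT\tau^{1/6}$. Finally,

$$v(x)\le L+C\big(T^{-1/2}+T\tau^{1/6}\big)\le L+C\tau^{1/18}.\qquad\square$$

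**Theorem 4.6.** *If $\varepsilon$ is small and $u$ is stationary, then almost every point of $B(x^*,r/2)$ is good, and $G\in H^1(B(x^*,r/2))$.*

*Proof.* We first fix a small $h_0>0$ and then take $\varepsilon$ small depending on $h_0$. For $0<h\le2h_0$, define the continuous function

$$\Xi(h)=\max\{\Theta(x,h):\ |x-x^*|\le r+h^{1/4}\}.$$

By (4.13), we may assume that

$$\Theta(\cdot,h)\le\sigma_2/2\quad\text{in }B(x^*,2r),\qquad\text{for }h_0\le h\le2h_0.\tag{4.16}$$

We claim that $\Xi<\sigma_2$. Otherwise, let $\bar h<h_0$ be the largest number with $\Xi(\bar h)=\sigma_2$, and let $\bar x$ be a point where this maximum is attained.

Let $\bar h\le h\le h_0$. Then $\Xi(2h)\le\sigma_2$ and, for $h_0$ small,

$$\bar h^{1/4}+h^{1/3}+2h\le(2h)^{1/4}.$$

By Lemma 4.4, all points of $B(\bar x,h^{1/3})$ are $h$-flat. We use this fact also at the scale $\tilde h=\max(\bar h,h^{5/4})\in[\bar h,h]$. Since $\frac12\tilde h^{1/3}\ge\frac12h^{5/12}\ge4\sqrt h$, Lemma 4.3 gives

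$$\int_{B(\bar x,4\sqrt h)}\mathfrak b\le C\tilde h^2 .$$

Thus, for small $\varepsilon$, Lemma 4.5 applies at every point of $B(\bar x,3\sqrt h)$ with

$$\tau=h^{1/4}+\varepsilon^{1/4}\,\bar h/h .$$

Put $t_l=2^l\bar h$ and $L_l=\sup_{B(\bar x,3\sqrt{t_l})}\Theta(\cdot,t_l)$. Let $N$ be the first index with $t_N>h_0$. Since $4\sqrt h\le3\sqrt{2h}$, we have, for $0\le l<N$,

$$L_l\le L_{l+1}+C\big(t_l^{1/72}+\varepsilon^{1/72}2^{-l/18}\big).$$

Summing these inequalities and using (4.16), we get

$$\sigma_2\le L_0\le\frac{\sigma_2}2+C\big(h_0^{1/72}+\varepsilon^{1/72}\big),$$

where $C$ does not depend on $h_0$. This is impossible for small $h_0$ and $\varepsilon$, and the claim is proved.

By Lemma 4.4, all points of $B(x^*,r)$ are now $h$-flat for every $h\le h_0$. Apply Lemma 4.3 with $h=|k|\to0$. We find that $\mathfrak b=0$ in $B(x^*,r/2)$ and that the difference quotients of $G$ are bounded in $L^2$ of this ball. □

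## 5. Application to the head slider

### 5.1. The one-dimensional slider

**Theorem 5.1.** *Consider (1.1) on $\Omega=(0,1)$, with $K>0$, $\Lambda>0$, $p_a=1$ and any $0<\alpha<\beta$. The load has a maximizer in $U$. For each maximizer $u$ there are $x_0\in(0,1)$ and $t_0>0$ such that $y=y(u)$ increases on $(0,x_0)$ and*

$$u=\min\{\beta,\max\{\alpha,t_0/y\}\}\ \text{ a.e. on }(0,x_0),\qquad u=\alpha\ \text{ a.e. on }(x_0,1).\tag{5.1}$$

*In particular $u$ is nonincreasing. For $c\ge\beta-\alpha$, the maximizers in $U_c$ and in $U$ are the same.*

*Proof.* Existence follows from Theorem 3.1. The state equation is

$$y'=\varphi(u,y)=\frac{\Lambda uy-Q}{A(u,y)},\qquad y(0)=y(1)=1 .$$

Let $\varphi^+(y)$ and $\varphi^-(y)$ be the maximum and the minimum of $\varphi(\cdot,y)$ on $[\alpha,\beta]$. These functions are bounded and locally Lipschitz for $y\geq0$.

If $Q\ge\Lambda\beta$, then $\varphi^+(1)\le0$, and comparison starting from $x=0$ gives $y\le1$. If $Q\le\Lambda\alpha$, then $\varphi^-(1)\ge0$, and comparison starting from $x=1$ gives $y\le1$. In both cases $W\le0$.

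Let $\Lambda\alpha<Q<\Lambda\beta$, and solve $y_\pm'=\varphi^\pm(y_\pm)$ with $y_+(0)=y_-(1)=1$. The function $y_+$ is strictly increasing. For $y<Q/(\Lambda\alpha)$, the minimum $\varphi^-(y)$ is negative and is attained only at $\alpha$. It vanishes at $y=Q/(\Lambda\alpha)$. Hence $y_-$ is strictly decreasing and stays below this value. The two graphs cross at a single point $x_0\in(0,1)$.

With $t=vy$, the derivative $\partial_v\varphi(v,y)$ has the sign of

$$-2\Lambda t^2+(3Q-6K\Lambda)t+12KQ .$$

This polynomial has exactly one positive root $t_0$. So $\varphi^+(y)$ is attained only at $\min\{\beta,\max\{\alpha,t_0/y\}\}$. It follows that $y_Q=\min(y_+,y_-)$ is the state of the control (5.1), and its load is positive.

By comparison, every state with the same constant $Q$ lies below $y_Q$. An optimal state must therefore be one of the functions $y_Q$, and its control is (5.1). Finally, a monotone element of $U$ has total variation at most $\beta-\alpha$. □

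This explains why, in the computations of [5], the optimal profile no longer changes when $c$ is large.

### 5.2. The two-dimensional slider

**Theorem 5.2.** *Let $\Omega\subset\mathbb R^2$ be a bounded domain with smooth boundary. Let $K>0$, $\Lambda\ne0$, $\alpha>0$, and let $p_a$ be a positive constant. There exists $\beta_0>\alpha$ such that, for every $\beta\in(\alpha,\beta_0)$:*

*(i) the load $W$ has no maximizer in $U$, and no local maximizer for the $L^1$ distance;*

*(ii) for every $c>0$, every maximizer of $W$ in $U_c$ satisfies $TV(u)=c$;*

*(iii) the function $c\mapsto\max_{U_c}W$ is strictly increasing and tends to $\sup_UW$ as $c\to\infty$.*

*Proof.* We show that there is no stationary control when $\varepsilon$ is small. Suppose, on the contrary, that stationary controls exist along a sequence $\varepsilon\to0$. Let $B=B(x^*,r/2)$. By Theorem 4.6 and Lemma 4.1, in $B$ we have

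$$u=\alpha+\varepsilon\chi,\qquad\chi\in\{0,1\},\qquad G_1\in H^1(B)\cap L^\infty(B).$$

By (4.3), $-i\nabla y=\gamma G_1+iG_1-i\ell$. Taking the divergence gives $\nabla\cdot(\gamma G_1)\in L^2(B)$. Now $\gamma=\gamma(\alpha,y)+[\gamma]\chi$, where $\gamma(\alpha,y)$ and $[\gamma]$ belong to $W^{1,8}$. For fixed $\varepsilon$, the function $[\gamma]$ stays away from zero. Consequently

$$R:=\nabla\cdot(\chi G_1)-\chi f_1\in L^2(B).$$

We use the renormalization property of DiPerna and Lions ([6], a consequence of Lem. II.1). For $G_1\in H^1$, $\chi\in L^\infty$ and $R\in L^1_{\rm loc}$ as above, it states that

$$\nabla\cdot(\Psi(\chi)G_1)-\Psi(\chi)\,\nabla\cdot G_1=\frac{\mathrm d\Psi}{\mathrm dt}(\chi)\,R\qquad\text{for all }\Psi\in C^1(\mathbb R).$$

The function $\Psi(t)=3t^2-2t^3$ fixes $0$ and $1$, and its derivative vanishes at both points. Hence $R=0$, that is,

$$\nabla\cdot(\chi G_1)=\chi f_1\quad\text{in }B.\tag{5.2}$$

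We now let $\varepsilon\to0$. By (4.1), $G_1\to G_1^*$ in $L^8$ and $f_1\to0$ in $L^4$. Along a subsequence, $E_1\cdot E_2$ converges almost everywhere to a positive multiple of $\partial_1z_0$, whose zero set is negligible by analyticity. Lemma 4.1 then shows that $\chi\to\chi_0=1_{\{\partial_1z_0>0\}}$ almost everywhere in $B$. Since $G_1^*$ is a positive multiple of $1+i$, the limit of (5.2) is

$$(\partial_1+\partial_2)\chi_0=0\quad\text{in }B.$$

But by (2.6), for small $t>0$, the function $\chi_0$ equals $1$ near one of the points $x^*\pm t(1,1)$ and $0$ near the other. This is a contradiction.

Statements (i) and (ii) now follow from Lemma 3.3. For (iii), the maxima exist by Theorem 4.4 of [5]. If they were equal for some $c<c'$, a maximizer in $U_c$ would contradict (ii) for $c'$. Finally, $\bigcup_cU_c$ is dense in $U$ for the $L^1$ distance, and $W$ is continuous for this distance by (2.4). □

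**Remark 5.3.** Identity (5.2) says that an optimal profile would have to be invariant, near $x^*$, along a vector field inclined at about $45^\circ$ to the direction of motion, as in a herringbone bearing. Lemma 2.3 shows that on no domain is this compatible with the limiting profile $\chi_0$.

The proof gives no explicit value for $\beta_0$. It remains open whether Theorem 5.2 holds for every $\beta>\alpha$.
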